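\documentclass[11pt,oneside]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ln}{\mathcal{L}^{(n)}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Design of the spectral symbol for the uniform observability of discrete waves under the geometric control condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

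\begin{document}
\maketitle

\begin{abstract}
Given a wave equation with smooth coefficients and an open set $O$ that satisfies the geometric control condition in time $T_0$, the energy of every solution can be observed from $O$ in any time $T>T_0$. Standard conservative discretizations can lose this property because of their spurious high frequencies.

We prove that it can be kept, for all discrete solutions and with no loss in the time, by a conservative Finite Difference scheme with diagonal mass matrix and a stencil independent of the mesh size $h$. The scheme is the usual one on a smoothly mapped grid, plus a stiffness term of order $h^2$. No filtering or viscosity is used. The result holds on the torus, on smooth bounded Dirichlet domains when $O$ contains the boundary, and on Dirichlet domains diffeomorphic to a ball of dimension $d\geq2$ when $O$ merely meets the boundary. It extends to leapfrog time stepping under a strict CFL condition. The grid and the stencil depend on $O$, and we give no explicit bound on the width of the stencil.
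\end{abstract}

\section{Introduction}\label{sec:intro}

Our model problem is the wave equation
\begin{equation}\label{eq:wave}
\begin{cases}
w(x)\partial_t^2u-\operatorname{div}(A(x)\nabla u)+q(x)u=0 & x\in\Omega,\\
u=0 & x\in\partial\Omega,
\end{cases}
\end{equation}
where $w>0$, $q\geq0$ and the symmetric positive definite matrix $A$ are smooth on $\overline\Omega$. The solution is observed on a relatively open set $O\subset\overline\Omega$. We consider three cases:
\begin{enumerate}[(a)]
\item $\Omega$ is the torus $\R^d/\Z^d$;
\item $\Omega\subset\R^d$ is a smooth bounded connected domain and $O\supset\partial\Omega$;
\item $d\geq2$, $\Omega\subset\R^d$ is a smooth domain whose closure is diffeomorphic to a closed ball, and $O\cap\partial\Omega\neq\emptyset$.
\end{enumerate}
The \emph{geometric control condition} (GCC) in time $T_0$ asks that every unit speed generalized geodesic $[0,T_0]\to\overline\Omega$ of the metric $wA^{-1}$ meets $O$. It is the classical, and essentially necessary, condition under which the energy of a solution is bounded by $C\int_0^T\int_O|\partial_tu|^2$ for $T>T_0$, see \cite{RT,BLR}.

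A conservative matrix method replaces \eqref{eq:wave} by
\begin{equation}\label{eq:scheme}
\ddot u+\Ln u=0,
\end{equation}
where $\Ln$ is self-adjoint and $h=1/n$ is the mesh size. In order to compute controls from \eqref{eq:scheme}, one needs the observability inequality with a constant independent of $n$. For the usual schemes on uniform grids this is false, because the upper part of the discrete spectrum contains wave packets that do not move, see \cite{GLL,IZ,Z} and, for high-order methods, \cite{LW}.

This difficulty is the first motivation given by Bianchi \cite{B} for seeking schemes that reproduce the whole spectrum. He shows that the monotone rearrangement of the \emph{spectral symbol} $\omega$ of the scheme must then match the Weyl law. His one-dimensional experiments suggest that this can be achieved by an adapted grid together with an increasing order of approximation. In the same framework, the symbol has been used to study the spectral gap of one-dimensional schemes \cite{BS,LER}.

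The available remedies are of two kinds. In general geometries one discards the high frequencies \cite{E,Mi}, or replaces the conservative evolution by a stabilized space-time problem \cite{BFMO}. Conservative schemes that need no filtering have been found in special geometries, for boundary observation: mixed finite elements on an interval and on a square \cite{CM,CMM}, and the graded one-dimensional grids of Ervedoza, Marica and Zuazua \cite{EMZ}. The last work is the closest to ours. We know of no earlier result which produces a local conservative scheme, uniformly observable without filtering, from the GCC in several dimensions.

We prove such a result in Theorem \ref{thm:main}. \emph{In each of the cases (a)--(c), if the GCC holds in time $T_0$, then there is a convergent conservative Finite Difference (FD) scheme, with diagonal mass matrix and fixed stencil on a smoothly mapped grid, which is uniformly observable from $O$ in every time $T>T_0$.} Case (c) allows reflected, gliding and diffractive rays on the unobserved part of the boundary.

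The proof does not use any accuracy of the upper eigenvalues. It uses the Hamiltonian flow of $\sqrt\omega$, which is known to transport discrete wave packets \cite{Ma,MZ,BMZ}. The new step is to construct a symbol all of whose rays meet $O$. The rays of a simple model symbol can be intercepted by finitely many small cubes. An isotopy moves these cubes into $O$, while it fixes a part of $O$ that already satisfies the GCC. We take the final map of the isotopy as the grid map, and we undo the isotopy \emph{as a slowly varying function of the frequency}. Low frequencies see the physical metric, intermediate ones see isometric copies of it, and the highest ones see the model symbol. The use of an isotopy is inspired by Gromov's $h$-principle on open manifolds, see \cite{EM}.

Here is the plan of the paper.
\begin{itemize}
\item In Section \ref{sec:model} we pass to a reference domain and define rays.
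\item In Section \ref{sec:symbol} we introduce the scheme and its symbol, and state the main theorem together with a criterion for uniform observability.
\item In Section \ref{sec:design} we construct a grid and a symbol which satisfy the criterion.
\item In Section \ref{sec:theory} we prove the criterion, following the semiclassical measure method of \cite{GL,Le,BG}. We then treat controls and time stepping. Two estimates at the reflecting boundary are proved in Appendix \ref{app}.
\end{itemize}

\subsection{About the notations}
We write $\T^d=\R^d/2\pi\Z^d$, $|\xi|_G=(G\xi\cdot\xi)^{1/2}$, $\{a,b\}=\nabla_\xi a\cdot\nabla_yb-\nabla_ya\cdot\nabla_\xi b$, and
\[
f(\theta)=\sum_{i=1}^d(2-2\cos\theta_i),\qquad\theta\in\T^d.
\]
For $y=(y',y_d)$ we set $y^*=(y',-y_d)$. On grid functions, $\langle u,v\rangle=h^d\sum_yu(y)\overline{v(y)}$, with norm $\|\cdot\|$, and $T_ju(y)=u(y+hj)$. Moreover $\|u\|_w^2=\langle wu,u\rangle$, and $\|u\|_O^2$ is the same sum restricted to the nodes in $O$. The letters $c,C$ denote positive constants independent of $n$.

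\section{The model equation}\label{sec:model}

\subsection{The reference domain}
Under a diffeomorphism $\tau:\overline D\to\overline\Omega$, equation \eqref{eq:wave} keeps its form. With $J=|\det\tau'|$, the new coefficients are $J\,w\circ\tau$, $J\,\tau'^{-1}(A\circ\tau)\tau'^{-T}$ and $J\,q\circ\tau$. In particular $G=A/w$ is replaced by its pullback $\tau^*G$, and the GCC is preserved. We keep the names $w,A,q,G,O$ for the transported objects.

\begin{lemma}\label{lem:ref}
In cases (b) and (c) we can choose $D\subset\{y_d>0\}$ and $\tau$ so that $\partial D\setminus\Gamma\subset O$, where $\Gamma$ is as follows. In case (b), $\Gamma=\emptyset$ and $\overline D\subset\{y_d>0\}$. In case (c), $\Gamma\subset\partial D$ is an open ball of the hyperplane $\{y_d=0\}$, and on a collar $\Gamma\times[0,r_0)\subset\overline D$ we have
\begin{equation}\label{eq:normal}
G_{dd}=1,\qquad G_{jd}=0\quad(j<d).
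\end{equation}
\end{lemma}
\begin{proof}
In case (b) a translation suffices. In case (c), let $\overline D$ be a smooth convex body with flat face $\overline\Gamma$. Both $\overline D$ and $\overline\Omega$ are diffeomorphic to the ball. The compact set $\partial\Omega\setminus O$ is not the whole sphere, so after a M\"obius transformation of the ball it corresponds to a subset of $\Gamma$. By the uniqueness of collars \cite{Hi}, we can modify $\tau$ without changing it on $\partial D$ so that short normal segments are mapped to unit speed normal geodesics. The Gauss lemma gives \eqref{eq:normal}.
\end{proof}

In case (a) we put $D=\Omega$ and $\Gamma=\emptyset$. We always set $N=D\cup\Gamma$. In cases (b) and (c), subsets of $\overline D$ are identified with their doubles under $y\mapsto y^*$, and functions are extended by $H(y^*,\xi^*)=H(y,\xi)$. The double of $N$ is open. Conditions imposed ``near $\Gamma$'' are void if $\Gamma=\emptyset$.

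\subsection{Rays}
For $s>0$ let $\Xi_s=\R^d/(2\pi/s)\Z^d$ and $\vartheta_s(\xi_d)=s^{-1}\sin(s\xi_d)$. Let also $\Xi_0=\R^d$ and $\vartheta_0(\xi_d)=\xi_d$.

\begin{definition}\label{def:ray}
A \emph{Hamiltonian of scale $s\geq0$} is a smooth function $H>0$ on $N\times(\Xi_s\setminus0)$ which, near $\Gamma$, is even in $\xi_d$ and satisfies $\partial_{\xi_d}H=e\,\vartheta_s(\xi_d)$ with $e(y,\xi)>0$. Its extension across $\Gamma$ is locally Lipschitz. We denote by $\partial^+$ the derivative with respect to $|y_d|$, and we agree that $\partial_{y_d}H=0$ on $\Gamma$.

A \emph{ray} of $H$ is a Lipschitz curve in the doubled phase space which solves $\dot y=\nabla_\xi H$, $\dot\xi=-\nabla_yH$ almost everywhere and spends zero time in the diffractive set
\[
\mathcal D_H=\{y\in\Gamma,\ \xi_d=0,\ \partial^+H<0\}.
\]
An open set $U\subset\overline D$ containing $\partial D\setminus\Gamma$ \emph{controls} $H$ if every ray defined on $[0,T_0]$ passes over $U$.
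\end{definition}

Since $\dot y_d=0$ almost everywhere on $\{y_d=0\}$, the function $H$ is constant along its rays. If $U$ controls $H$, then it controls $\lambda H$ for every constant $\lambda\geq1$.

\begin{lemma}\label{lem:stab}
Let $H_k,H$ have scales $s_k,s$, where either $s_k=s$ or $s_k\to s=0$. Consider rays of $H_k$, defined on $[0,T_0]$ and contained in a compact set near which $H_k\to H$ in $C^1$, up to $\Gamma$ on each side. Then a subsequence converges uniformly to a ray of $H$, and its spatial projections converge in $C^1$.
\end{lemma}
\begin{proof}
The rays are uniformly Lipschitz, so a subsequence converges. All the equations except the one for $\xi_d$ have continuous right-hand sides and pass to the limit. The equation for $\xi_d$ passes to the limit where $y\notin\Gamma$. At almost every time with $y\in\Gamma$ we have $\dot y_d=0$, so $\xi_d$ belongs to the discrete set $\{\vartheta_s=0\}$. Hence $\dot\xi_d=0$ at almost all such times, as required.

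Suppose that the limit is in $\mathcal D_H$ at time $t_0$. On a small interval $J$ around $t_0$ and for large $k$, the $k$-th ray has $\xi_d$ small and $\partial^+H_k\leq-c$. Almost every time of $J$ that it spends on $\Gamma$ is spent in $\mathcal D_{H_k}$, so $y_d\neq0$ almost everywhere. Then
\[
\tfrac{d}{dt}(y_d\xi_d)=\xi_d\,\partial_{\xi_d}H_k-|y_d|\,\partial^+H_k>0\quad\text{a.e.},
\]
and $y_d$ vanishes at most once in $J$. On each side of that time, $\dot\xi_d$ has constant sign and $|\dot\xi_d|\geq c$. Thus, for the limit, $\xi_d$ is strictly monotone on each of at most two subintervals and vanishes at most twice in $J$. So the limit spends zero time in $\mathcal D_H$.
\end{proof}

\begin{lemma}\label{lem:GCC}
If the GCC holds in time $T_0$, then $|\xi|_G$ is controlled by a nonempty open set $U_0$ with $\overline{U_0}\subset O$.
\end{lemma}
\begin{proof}
Take a ray with $|\xi|_G=1$ and fold it, that is, replace $(y_d,\xi_d)$ by $(|y_d|,\sgn(y_d)\xi_d)$. We check that the result is a generalized bicharacteristic in the sense of \cite[Definition 24.3.7]{Ho}. Near $\Gamma$ we have $|\xi|_G^2=\xi_d^2+r(|y_d|,y',\xi')$. Let $y(t_0)\in\Gamma$. If $\xi_d(t_0)\neq0$, the folded curve has an isolated specular reflection. Otherwise there are three possibilities at $t_0$.
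\begin{itemize}
\item If $\partial^+r<0$, the contact is isolated, by the previous proof. The folded curve solves Hamilton's equations through $t_0$.
\item If $\partial^+r=0$, then $\xi_d=O((t-t_0)^2)$. The derivative at $t_0$ is the gliding vector field.
\item If $\partial^+r>0$, then $m=1-r(0,y',\xi')$ satisfies $m\geq\xi_d^2+c|y_d|$ and $|\dot m|\leq C|y_d|$ near $t_0$. As $m(t_0)=0$, Gronwall's lemma gives $m=0$, and the ray glides.
\end{itemize}
Hence $O$ controls $|\xi|_G$. Exhaust $O$ by open sets that contain $\partial D\setminus\Gamma$ and have closure in $O$. If none of them controlled $|\xi|_G$, Lemma \ref{lem:stab} would produce a ray avoiding $O$.
\end{proof}

\section{The discretization and its spectral symbol}\label{sec:symbol}

\subsection{FD discretization with a stiffness correction}
The unknowns are the values at the nodes $D\cap h\Z^d$, which correspond to the physical nodes $\tau(D\cap h\Z^d)$. In cases (b) and (c), grid functions are extended by zero to the upper half-space and then oddly in $y_d$. The matrix $A$ is extended smoothly to a neighbourhood of $\overline D$ in that half-space and then by reflection. Its entries $A_{jd}$, $j<d$, are odd and are set to zero on $\{y_d=0\}$. All sums run over the doubled grid.

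For $\iota\in\{\pm1\}^d$, let $\nabla^\iota$ be the one-sided gradient with components $\iota_i(T_{\iota_i\mathbf e_i}-1)/h$. Let $\Delta_n$ be the $(2d+1)$-point Laplacian. Given real functions $b_j\in C_c^\infty(N)$, $|j|_\infty\leq\eta$, with $b_j=b_{j^*}$ near $\Gamma$, we extend them by $b_j(y^*)=b_{j^*}(y)$ and put $B_n=\sum_jb_jT_j$. The discrete operator is defined by $\langle w\Ln u,v\rangle=a_n(u,v)$ for all such grid functions $u,v$, where
\begin{equation}\label{eq:form}
a_n(u,v)=2^{-d}\sum_\iota\langle A\nabla^\iota u,\nabla^\iota v\rangle+\langle qu,v\rangle+h^2\langle wB_n\Delta_nu,B_n\Delta_nv\rangle .
\end{equation}
The mass matrix is diagonal. The stiffness matrix is real, symmetric and positive semidefinite, and it couples only nodes at most $2\eta+2$ steps apart in each direction. The energy
\[
E_n(u)=\tfrac12\|\dot u\|_w^2+\tfrac12a_n(u,u)
\]
is conserved by \eqref{eq:scheme}. At nodes whose stencil lies in $D$ the truncation error is $O(h^2)$, since the first-order errors of $\iota$ and $-\iota$ cancel.

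The spectral symbol of $h^2\Ln$, obtained as in \cite{GS,B} by freezing the coefficients, is
\begin{equation}\label{eq:symbol}
\omega(y,\theta)=\omega_G(y,\theta)+f(\theta)^2\Big|\sum_jb_j(y)\mathrm e^{ij\cdot\theta}\Big|^2,
\end{equation}
where
\[
\omega_G=\sum_iG_{ii}(2-2\cos\theta_i)+\sum_{i\neq j}G_{ij}\sin\theta_i\sin\theta_j .
\]
The function $\omega_G$ is linear in $G$. It is the average over $\iota$ of $Gz\cdot\bar z$ with $z_i=\iota_i(\mathrm e^{i\iota_i\theta_i}-1)$, so $\lambda_{\min}(G)f\leq\omega_G\leq\lambda_{\max}(G)f$.

\begin{proposition}\label{prop:conv}
For every fixed $k$, the $k$-th eigenvalue of $\Ln$ converges to the $k$-th eigenvalue of the continuous problem. Every subsequence has a further subsequence along which the orthonormal eigenvectors, interpolated, converge in $L^2$ to an orthonormal basis of eigenfunctions.
\end{proposition}
\begin{proof}
If $\|u_n\|$ and $a_n(u_n,u_n)$ are bounded, then the multilinear interpolants are bounded in $H^1$. A subsequence converges in $L^2$ to a function $u$ whose restriction to $D$ is in $H_0^1(D)$, and $\nabla^\iota u_n\rightharpoonup\nabla u$. The last term of \eqref{eq:form} is nonnegative, so $\liminf a_n(u_n,u_n)\geq a(u,u)$, where $a$ is the continuous form. For $\varphi\in C_c^\infty(D)$ we have $h\|B_n\Delta_n\varphi\|=O(h)$. Hence $a_n(\varphi,\varphi)\to a(\varphi,\varphi)$ and $a_n(u_n,\varphi)\to a(u,\varphi)$. The min-max principle and a diagonal argument conclude the proof.
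\end{proof}

\subsection{Uniform observability}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:wave} with smooth coefficients in one of the cases (a)--(c), and let $O$ satisfy the GCC in time $T_0$. Then there exist a diffeomorphism $\tau$, an integer $\eta$ and functions $b_j$, all independent of $n$, with the following property. For every $T>T_0$ there are $C$ and $n_0$ such that
\begin{equation}\label{eq:UO}
E_n(u)\leq C\int_0^T\|\dot u(t)\|_O^2\,dt
\end{equation}
for every $n\geq n_0$ and every solution of the scheme \eqref{eq:scheme}, \eqref{eq:form}.
\end{theorem}

The theorem follows from Proposition \ref{prop:design} and the next criterion.

\begin{theorem}\label{thm:crit}
Let $D$ be as in Section \ref{sec:model}. Suppose that the symbol \eqref{eq:symbol} satisfies
\begin{equation}\label{eq:E}
\partial_{\theta_d}\omega=e(y,\theta)\sin\theta_d\quad\text{with }e>0,\qquad\text{for $y$ near $\Gamma$ and all }\theta\in\T^d,
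\end{equation}
where $e$ is smooth, so that $\sqrt\omega$ is a Hamiltonian of scale $1$. If $O$ controls both $|\xi|_G$ and $\sqrt\omega$, then \eqref{eq:UO} holds for every $T>T_0$ and all large $n$.
\end{theorem}

\begin{remark}
The hypothesis and the time in Theorem \ref{thm:main} are sharp up to the usual borderline cases. By Proposition \ref{prop:conv}, applied to finite sums of modes, \eqref{eq:UO} implies the continuous inequality on $(0,T)\times\overline O$. That inequality fails as soon as a transversally reflected geodesic of length $T$ avoids $\overline O$, see \cite{Ra,BLR}.
\end{remark}

We will use the rescaled symbols $\omega_s(y,\xi)=s^{-2}\omega(y,s\xi)$, which tend to $|\xi|_G^2$ locally in $C^\infty$ as $s\to0$. Under $\theta=s\xi$, a ray of $\sqrt\omega$ on the level $s$ becomes a ray of $\sqrt{\omega_s}$ on the level $1$, with the same spatial projection.

\section{Construction of the grid and of the symbol}\label{sec:design}
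In this section we assume the GCC and fix $U_0$ as in Lemma \ref{lem:GCC}.

\subsection{The non-uniform grid}
We call a smooth isotopy $(\phi_\sigma)_{0\leq\sigma\leq1}$ of $\overline D$ \emph{admissible} if $\phi_0$ is the identity, the isotopy is supported in a compact subset of $N$, and $\phi_\sigma(y)=(\psi_\sigma(y'),y_d)$ near $\Gamma$. Compositions of admissible isotopies are admissible. Each $\phi_\sigma$ preserves \eqref{eq:normal}, with a smaller $r_0$, and its cotangent lift maps rays of $|\xi|_{\phi_\sigma^*G}$ to rays of $|\xi|_G$.

\begin{lemma}\label{lem:absorb}
Let $\overline{U_0}\subset F\subset U\subset\overline D$, with $F$ compact and $U$ open. Let $S$ be a finite union of pairwise disjoint closed cubes of diameter less than $\dist(F,\overline D\setminus U)$. Suppose that they are all $d$-dimensional and contained in $D$, or all $(d-1)$-dimensional and contained in $\Gamma$. Then some admissible isotopy fixes $F$ pointwise and satisfies $\phi_1(S)\subset U$.
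\end{lemma}
\begin{proof}
The cubes that meet $F$ already lie in $U$, and we add them to $F$. Let $M=D$ or $M=\Gamma$, according to the case. The manifold $M$ is connected and meets $F$. So every component of $M\setminus F$ has a boundary point in $F$, and therefore meets $U$.

Thus an isotopy compactly supported in $M\setminus F$ moves the centres of the remaining cubes into $U$. If $\dim M\geq2$, move them one at a time along paths avoiding the others. If $\dim M=1$, slide the centres in each component towards an endpoint in $F$. This isotopy also moves small neighbourhoods of the centres into $U$. Precede it by an isotopy, supported in slightly larger disjoint cubes, which shrinks each cube into such a neighbourhood.

This settles the case $M=D$. If $M=\Gamma$, extend the resulting isotopy $\psi_\sigma$ by $(\psi_{\sigma\chi(y_d)}(y'),y_d)$. Here $0\leq\chi\leq1$ equals $1$ near $0$, and its support is so small that $F$ is not moved.
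\end{proof}

Fix a smooth function $\kappa>0$ on $\overline D$, independent of $y_d$ near $\Gamma$ and without critical points outside $U_0$. In cases (b) and (c) take $\kappa=\mathrm e^{y_1}$. In case (a) take $\exp(\sum_i\cos2\pi y_i)$ and move its finitely many critical points into $U_0$ by a diffeomorphism. The \emph{model Hamiltonians} are
\begin{equation}\label{eq:model}
|\xi|_{(1-\sigma)G+\sigma\kappa I}\quad(0\leq\sigma\leq1),\qquad\text{and}\qquad\sqrt{\kappa(y)f(\theta)}.
\end{equation}

\begin{proposition}\label{prop:grid}
There is an admissible isotopy, fixing $\overline{U_0}$ pointwise, such that $\phi_1^{-1}(O)$ controls all the model Hamiltonians.
\end{proposition}
\begin{proof}
Let $\mathcal R$ be the set of spatial projections of the model rays on $[0,T_0]$ that avoid $U_0$. It is compact in $C^1$ by Lemma \ref{lem:stab}. Indeed, rays of the homogeneous Hamiltonians can be normalized to the level $1$. Rays of $\sqrt{\kappa f}$ whose levels tend to zero have, after rescaling, a subsequence converging to a ray of $|\xi|_{\kappa I}$.

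No curve of $\mathcal R$ is constant. This is clear for the homogeneous Hamiltonians. For $\sqrt{\kappa f}$, the identity $\dot y=0$ forces $\theta$ to stay in the finite critical set of $f$. Then $\dot\theta=0$, so $\nabla\kappa(y)=0$, which is impossible outside $U_0$.

\emph{Intercepting nearby curves.} Let a $C^1$ curve in $\R^m$ have nonzero velocity at some time. Choose orthonormal coordinates $z_1,\dots,z_m$, a short time interval $J$ and numbers $v_i>0$ such that $v_i<|\dot z_i|<2v_i$ on $\overline J$. The same holds on a $C^1$ neighbourhood of the curve. The set
\[
S_r=\{z:\ \dist(z_i,r\Z)\geq r/(8m)\text{ for all }i\}
\]
is a union of disjoint closed cubes of diameter $O(r)$. Any curve of the neighbourhood stays outside $S_r$, during $J$, for a time at most
\[
\sum_{i=1}^m\Big(\frac{2v_i|J|}{r}+2\Big)\frac{r}{4mv_i}=\frac{|J|}2+O(r).
\]
So, for every small $r$, finitely many of these cubes, all close to the given arc, intercept every curve of the neighbourhood.

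\emph{Moving the cubes into $O$.} Start from $F=\overline{U_0}$ and $U=O$. A \emph{move} consists in applying Lemma \ref{lem:absorb} and then replacing $U$ by $\phi_1^{-1}(U)$ and $F$ by $F\cup S$. The inclusion $F\subset U$ is preserved, and the family $\mathcal R$ is not changed.

The curves of $\mathcal R$ that lie entirely in $\Gamma$ form a compact set. Cover it by finitely many neighbourhoods as above, with $m=d-1$. Perform one move for each of them, choosing $r$ small enough for the current pair $F,U$. Afterwards all these curves meet $F$. Enlarge $F$ to a compact neighbourhood of itself in $U$.

The curves of $\mathcal R$ that avoid the interior of $F$ again form a compact set. None of them is constant or contained in $\Gamma$, so each has nonzero velocity at some point off $\Gamma$. We repeat the procedure with $m=d$, using cubes in $D$ and folding the arcs if necessary. In the end every curve of $\mathcal R$ meets $F\subset U$. The composition of the finitely many isotopies has the required properties.
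\end{proof}

\subsection{The symbol}

\begin{proposition}\label{prop:design}
With the grid map $\tau\circ\phi_1$, there are $\eta$ and $b_j$ for which the hypotheses of Theorem \ref{thm:crit} hold.
\end{proposition}
\begin{proof}
In the new coordinates the observation set is $\phi_1^{-1}(O)\supset U_0$, which we call $O$ again. The matrix $A/w$ becomes $G_0=\phi_1^*G$.

\emph{Step 1: a path of metrics.} Join $G_0$ to $G$ through the matrices $\phi_\sigma^*G$, and then join $G$ to $\kappa I$ by a segment. After reparametrization this is a smooth path $\widehat G_\sigma$, $0\leq\sigma\leq1$, whose entries $(j,d)$, $j<d$, vanish near $\Gamma$. The set $O$ controls every $|\xi|_{\widehat G_\sigma}$. On the first part of the path this holds because $U_0$ controls $|\xi|_G$ and is fixed by the isotopy. On the second part it is Proposition \ref{prop:grid}.

Put $G_\sigma=(1+\Lambda\sigma)\widehat G_\sigma$. If $\Lambda$ is large, then
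\[
G_\sigma=G_0+\sigma Q_\sigma,\qquad Q_\sigma=\sigma^{-1}(\widehat G_\sigma-\widehat G_0)+\Lambda\widehat G_\sigma,
\]
with $Q_\sigma$ smooth and positive definite. The set $O$ controls every $|\xi|_{G_\sigma}$, and also $\sqrt{\omega_{G_1}}=\sqrt{(1+\Lambda)\kappa f}$.

\emph{Step 2: the frequency as a parameter of the path.} Let $\beta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $\delta>0$ define
\[
\sigma(\theta)=\beta(\delta\log f(\theta))^2,\qquad\omega^\delta(y,\theta)=\omega_{G_{\sigma(\theta)}}(y,\theta).
\]
Then $cf\leq\omega^\delta\leq Cf$ uniformly in $\delta$, and
\[
\omega^\delta=\omega_{G_0}+f^2b^2,\qquad b=\beta(\delta\log f)\,f^{-1}\sqrt{\omega_{Q_{\sigma(\theta)}}}.
\]
The function $b$ vanishes near $\theta=0$ and is smooth on $\overline D\times\T^d$. It is real, even in $\theta$, and even in $\theta_d$ near $\Gamma$. Near $\Gamma$ we have $\partial_{\theta_d}\omega^\delta=2\big((G_{\sigma(\theta)})_{dd}+O(\delta)\big)\sin\theta_d$, because $|\omega_{\partial_\sigma G_\sigma}|\leq Cf$. Hence \eqref{eq:E} holds for small $\delta$.

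We claim that $O$ controls $\sqrt{\omega^\delta}$ for small $\delta$. Otherwise there are $\delta_k\to0$ and rays avoiding $O$, on levels $s_k>0$. If $s_k$ is bounded below along a subsequence, then $\sigma=1$ near these rays for large $k$. They are rays of $\sqrt{\omega_{G_1}}$, which contradicts Step 1. So $s_k\to0$. With $\theta=s_k\xi$, the variable $\xi$ stays in a compact subset of $\R^d\setminus0$, on which
\[
\delta_k\log f(s_k\xi)=2\delta_k\log s_k+o(1)\quad\text{in }C^1.
\]
Along a subsequence, $\sigma(s_k\xi)$ therefore converges in $C^1$ to a constant $\sigma_*$, and the rescaled Hamiltonians converge to $|\xi|_{G_{\sigma_*}}$. Lemma \ref{lem:stab} gives a ray of the latter that avoids $O$, again a contradiction. We fix such a $\delta$.

\emph{Step 3: a finite stencil.} Let $b^\eta$ be the partial Fourier sum of $b$ over $|j|_\infty\leq\eta$. Let $\chi_0\in C_c^\infty(N;[0,1])$ equal $1$ near $\overline D\setminus O$, and let $b_j$ be the Fourier coefficients of $\chi_0b^\eta$. They are real and have the required symmetry. The symbol \eqref{eq:symbol} is $\omega_{G_0}+\chi_0^2f^2(b^\eta)^2$. As $\eta\to\infty$ it converges in $C^\infty$ to $(1-\chi_0^2)\omega_{G_0}+\chi_0^2\omega^\delta$, so it satisfies \eqref{eq:E} for large $\eta$.

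Suppose that its square root has a ray avoiding $O$ for arbitrarily large $\eta$. If the levels of these rays are bounded below along a subsequence, Lemma \ref{lem:stab} gives a ray of $\sqrt{\omega^\delta}$ avoiding $O$. If the levels $s$ tend to zero, the rescaled correction term is $O(s^2)$ in $C^1$, and we get a ray of $|\xi|_{G_0}$ avoiding $O$. Both are impossible, so any large $\eta$ will do.
\end{proof}

\section{Theoretical results}\label{sec:theory}
In Subsections \ref{ssec:calc}--\ref{ssec:proof} we assume the hypotheses of Theorem \ref{thm:crit}. We put $Y=\overline D\setminus O$, which is a compact subset of $N$. We fix an even cutoff $\chi$, smooth and compactly supported in the double of $N$, and equal to $1$ near $Y$.

\subsection{Symbolic calculus on the grid}\label{ssec:calc}
Let $n\to\infty$ and $\eps=\eps_n\to0$, and suppose that $s=h/\eps$ either is constant or tends to $0$. Let $s_0=\lim s$ and $p=\lim\omega_s$. Thus $p=\omega_{s_0}$ in the first case and $p=|\xi|_G^2$ in the second. In both cases $O$ controls $\sqrt p$.

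Let $K$ be the difference operator associated with \eqref{eq:form}, and put $P=\eps^2K-w$. Then $\eps^2K-\eps^2q$ is a finite sum of terms $ZkZ'$. Here $k(y)$ is independent of $n$, while $Z,Z'$ have the form $s^{-1}\sum_jz_jT_j$, a finite sum with $\sum_jz_j=0$. Near $\Gamma$, the functions $k$ and $w$ are smooth in $(y',|y_d|)$. The equation will only be used near $\supp\chi$. We therefore cut off $k,w,q$ further away, so that they are globally Lipschitz, and smooth up to $\Gamma$ on each side.

A \emph{symbol} is a function $a(y,\xi)$, supported in a fixed compact set of $\xi\in\Xi_{s_0}$, whose $\xi$-derivatives of all orders are bounded and Lipschitz in $y$, uniformly in $n$. It is \emph{smooth} if all its derivatives are uniformly bounded. We set
\[
\Op(a)=\sum_{j\in\Z^d}a_j(y)T_j,\qquad\text{where}\quad a(y,\theta/s)=\sum_ja_j(y)\mathrm e^{ij\cdot\theta}\quad\text{on }[-\pi,\pi]^d.
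\]
Integration by parts gives $\|a_j\|_{\rm Lip}\leq C_ms^d(1+|sj|)^{-m}$ for every $m$. Since $|hj|=\eps|sj|$, we obtain, in operator norm,
\begin{equation}\label{eq:calc}
\Op(a)=O(1),\qquad\Op(a)\Op(b)=\Op(ab)+O(\eps),\qquad\Op(a)^*=\Op(\bar a)+O(\eps).
\end{equation}
Also $[Z,k]=O(\eps)$. So the product rule remains valid when one factor is an operator $Z$, or the operator $P$, whose symbol is $w(\omega_s-1)$.

Fix a bounded open interval $I$. A sequence of grid functions, bounded in $L^2(I;\ell^2)$, is called \emph{diffuse} if its norm over $\{\dist(y,\Gamma)\leq R\eps\}$ tends to zero for every $R$. By the decay of the $a_j$, the operators $\Op(a)$ preserve this property. On diffuse sequences they commute, up to $o(1)$, with the piecewise smooth functions $\nabla k$.

\begin{lemma}\label{lem:comm}
Let $a$ be a smooth symbol. Then $[P,\Op(a)]=O(\eps)$, and for every diffuse sequence $U$,
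\[
\frac i\eps[P,\Op(a)]U=\Op\big(\{w(p-1),a\}\big)U+o(1)\quad\text{in }L^2(I;\ell^2).
\]
\end{lemma}
\begin{proof}
Let $Q=\sum_jq_j(y)T_j$ with $\sum_j\|q_j\|_\infty(|sj|+|sj|^2)\leq C$. Then
\[
[Q,k]=\sum_jq_j(y)\big(k(y+hj)-k(y)\big)T_j=O(\eps).
\]
Replace the increment of $k$ by $hj\cdot\nabla k(y)$. The terms with $|sj|>R$ produce an error $O(\eps/R)$. In the other terms the Taylor remainder is $O(\eps^2|sj|^2)$, unless $y+hj$ is within $R\eps$ of $\Gamma$, in which case it is $O(\eps|sj|)$. Hence, on diffuse sequences, $[Q,k]$ equals $-i\eps\nabla k\cdot Q_\xi+o(\eps)$, where $Q_\xi$ is the operator whose symbol is the $\xi$-gradient of the symbol of $Q$.

With $M=\Op(a)$ we have the identity
\[
[ZkZ',M]=k[ZZ',M]+[Z,k]Z'M-[MZZ',k]+MZ[Z',k].
\]
Let $\zeta,\zeta'$ be the symbols of $Z,Z'$. By Taylor's formula, the first term is $-i\eps\Op(k\nabla_\xi(\zeta\zeta')\cdot\nabla_ya)+O(\eps^2)$. The previous paragraph applies to the other three terms. On $U$, their sum is $i\eps\Op(\zeta\zeta'\nabla k\cdot\nabla_\xi a)+o(\eps)$. It applies to $[w,M]$ as well. We add up the terms and use $\omega_s\to p$.
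\end{proof}

\subsection{Wave packets follow the rays of the symbol}

\begin{proposition}\label{prop:packet}
Let $|I|>T_0$. There is no sequence of solutions $v$ of \eqref{eq:scheme}, with $n\to\infty$ and $\eps\to0$, such that, uniformly in $t$,
\begin{equation}\label{eq:packet}
\|v\|_w=1,\qquad\eps\dot v=-iv+o(1),\qquad\eps^2\ddot v=-v+o(1),
\end{equation}
and $\int_I\|v\|_O^2\,dt\to0$.
\end{proposition}

Suppose that such a sequence exists. Since $\|\Ln\|\leq Ch^{-2}$, the ratio $s=h/\eps$ is bounded. After passing to a subsequence and multiplying $\eps$ by $1+o(1)$, we are in the setting of Subsection \ref{ssec:calc}.

From $\eps^2a_n(v,v)\leq C$ we get $\|Zv\|\leq C$ for every operator $Z$ as above. The function $u=\chi v$ is odd in cases (b) and (c), satisfies the last two relations in \eqref{eq:packet}, and $u-v\to0$ in $L^2(I;\ell^2)$. It solves
\begin{equation}\label{eq:u}
\eps^2w\ddot u+\eps^2Ku=r,\qquad r=[\eps^2K,\chi]v=O(\eps),
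\end{equation}
and $r$ vanishes on a fixed neighbourhood of $Y$.

By \eqref{eq:calc}, the usual construction of semiclassical measures applies. Positivity follows by taking square roots of positive symbols. Along a subsequence, there is a positive measure $\mu=\mu_t\,dt$ such that
\[
\int_I\varphi(t)\langle\Op(a)u,u\rangle\,dt\to\int\varphi a\,d\mu
\]
for all test functions $\varphi$ and symbols $a$. The bound on $Zu$ prevents any loss of mass as $|\xi|\to\infty$. So $w\mu_t$ is a probability measure for almost every $t$. As the observation tends to zero and $Pu=o(1)$, it is supported in the compact set $\{y\in Y,\ p=1\}$. In cases (b) and (c) it is invariant under $(y,\xi)\mapsto(y^*,\xi^*)$.

For any time-independent operator $M$, equation \eqref{eq:u} gives
\begin{multline}\label{eq:J}
\eps^2\frac d{dt}\big(\langle M\dot u,wu\rangle-\langle Mu,w\dot u\rangle\big)\\
=\langle[P,M]u,u\rangle+\langle[w,M](\eps^2\ddot u+u),u\rangle+\langle Mr,u\rangle-\langle Mu,r\rangle.
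\end{multline}
The next two lemmas are needed only in case (c). They are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:layer}
The sequence $u$ is diffuse, and $\vartheta_{s_0}(\xi_d)=0$ holds $\mu$-almost everywhere over $\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:diff}
The measure $\mu$ gives no mass to $\mathcal D_{\sqrt p}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:packet}]
Take $M=\Op(a)$ in \eqref{eq:J}, where $a$ is smooth, supported close to $Y$ and, in cases (b) and (c), invariant under the reflection. The last three terms are $o(\eps)$. By \eqref{eq:packet} and Lemma \ref{lem:comm}, in the sense of distributions on $I$,
\[
2\frac d{dt}\langle Mu,wu\rangle=\big\langle\Op(\{w(p-1),a\})u,u\big\rangle+o(1).
\]
The only discontinuous term of the bracket is $\sgn(y_d)a_1$, where $a_1=-\partial^+(w(p-1))\,\partial_{\xi_d}a$ near $\Gamma$. By symmetry, $\partial_{\xi_d}a=0$ where $y_d=0$ and $\vartheta_{s_0}(\xi_d)=0$. Thus $a_1=0$ $\mu$-almost everywhere over $\Gamma$, by Lemma \ref{lem:layer}. In the limit, the contribution of this term from $\{|y_d|<\ell\}$ is at most $C(\int_{|y_d|\leq2\ell}|a_1|^2d\mu)^{1/2}$, which tends to zero with $\ell$.

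We may therefore pass to the limit. Since $p=1$ on $\supp\mu$, we find
\[
\frac d{dt}\int a\,w\,d\mu_t=\int\{\sqrt p,a\}\,w\,d\mu_t,
\]
with the convention of Definition \ref{def:ray} on $\Gamma$. The measure and the vector field are invariant under the reflection, so this holds for every test function $a$.

We now use the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}. It states that if probability measures $\rho_t$ on $\R^m$ solve the continuity equation for a bounded Borel vector field, then there is a probability measure on its Lipschitz integral curves whose marginal at time $t$ is $\rho_t$, for almost every $t$. We apply it to $w\mu_t$, after embedding the phase space in some $\R^m$.

Almost every such curve stays in $\{y\in Y,\ p=1\}$ throughout $I$. By Lemma \ref{lem:diff} and Fubini's theorem, almost every one spends zero time in $\mathcal D_{\sqrt p}$. We have found a ray of $\sqrt p$ that avoids $O$ for a time longer than $T_0$, which is a contradiction.
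\end{proof}

\subsection{Proofs of the results presented in Section \ref{sec:symbol}}\label{ssec:proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
The velocity of a solution has the form
\[
v(t)=\dot u(t)=\sum_\nu c_\nu\mathrm e^{-i\nu t}\varphi_\nu .
\]
Here $\nu$ runs over the numbers $\pm\lambda_k(\Ln)^{1/2}$, a zero eigenvalue being counted once, and $\varphi_\nu$ is the corresponding normalized real eigenvector. The energy is equivalent to $|c|^2=\sum|c_\nu|^2$. Fix $T_0<T_1<T$.

\emph{High frequencies.} We claim that there are $R$ and $C$ such that
\begin{equation}\label{eq:high}
|c|^2\leq C\int_0^{T_1}\|v\|_O^2\,dt\qquad\text{whenever $c_\nu=0$ for all }|\nu|\leq R.
\end{equation}
Otherwise there is a sequence with $R\to\infty$, hence $n\to\infty$, for which $|c|=1$ and the integral tends to zero. Let $\rho\in C_c^\infty(-1,1)$ be real with $\int\rho^2=1$, and let $W=\sqrt R$. For $m\in\R$, let $v_m$ have the coefficients $c^m_\nu=\rho((\nu-m)/W)c_\nu$. Then
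\[
v_m(t)=\frac W{2\pi}\int\hat\rho(Wt')\mathrm e^{-imt'}v(t-t')\,dt'.
\]
By Plancherel's theorem in $m$,
\begin{equation}\label{eq:window}
\int|c^m|^2\frac{dm}W=|c|^2,\qquad
\int\|v_m(t)\|_O^2\frac{dm}W=\int\frac W{2\pi}|\hat\rho(Wt')|^2\,\|v(t-t')\|_O^2\,dt'.
\end{equation}
The last kernel is an approximate identity, and $\|v(t)\|_w^2\leq2$. Integrate over an interval $I\Subset(0,T_1)$ with $|I|>T_0$. We find $m$ such that $c^m\neq0$ and $\int_I\|v_m\|_O^2=o(|c^m|^2)$.

All the frequencies of $v_m$ are of the form $m(1+o(1))$, with $|m|\to\infty$. After normalization, and complex conjugation if $m<0$, the function $v_m$ satisfies \eqref{eq:packet} with $\eps=1/|m|$. This contradicts Proposition \ref{prop:packet} and proves \eqref{eq:high}.

\emph{Low frequencies.} We use the device of Haraux \cite{Ha}. Increase $R$ so that $R^2$ is not an eigenvalue of the continuous problem. By Proposition \ref{prop:conv}, for large $n$ there is a fixed number $L$ of frequencies in $[-R,R]$, and their distance from the other frequencies is bounded below. Choose $\alpha>0$ with $2L\alpha<T-T_1$. For each of the $L$ low frequencies $\nu'$, apply the operator
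\[
v\longmapsto v-\frac1{2\alpha}\int_{-\alpha}^\alpha\mathrm e^{i\nu't'}v(\cdot+t')\,dt'.
\]
It multiplies $c_\nu$ by $1-\frac{\sin\alpha(\nu-\nu')}{\alpha(\nu-\nu')}$. The product of these operators removes the low frequencies, and multiplies the other coefficients by numbers bounded away from zero. By \eqref{eq:high}, translated in time,
\[
\sum_{|\nu|>R}|c_\nu|^2\leq C\int_0^T\|v\|_O^2\,dt
\]
for every $v$ and all large $n$.

If \eqref{eq:UO} failed, there would be a sequence with $n\to\infty$, $|c|=1$ and $\int_0^T\|v\|_O^2\to0$. Its high-frequency part tends to zero. By Proposition \ref{prop:conv}, a subsequence converges to a nonzero finite sum of continuous modes which vanishes on $(0,T)\times O$. Exponentials with distinct frequencies are linearly independent, so a nonzero eigenfunction vanishes on $O$. Since $\Omega$ is connected, this contradicts unique continuation for second-order elliptic equations \cite[Section 17.2]{Ho}.
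\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Proposition \ref{prop:design} with Theorem \ref{thm:crit}.
\end{proof}

\subsection{Further consequences}
We now assume the hypotheses of Theorem \ref{thm:main}, use the scheme that it provides, and fix $T>T_0$.

\begin{corollary}
In case (a), assume also that $q\not\equiv0$. For large $n$ and arbitrary initial data, there is a control $g_n$, supported on the nodes in $O$, which brings the solution of $\ddot u+\Ln u=g_n$ to rest at time $T$. Its cost $\int_0^T\|g_n\|_w^2\,dt$ is at most $C$ times the initial energy.

If the initial data have bounded energy and converge in $L^2\times L^2$, then every weak limit of $g_n$ is a null control, supported in $\overline O$, for the continuous problem with the limit data.
\end{corollary}
\begin{proof}
There is no zero frequency for large $n$. The solution is at rest at time $T$ if and only if
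\[
\int_0^T\mathrm e^{i\nu t}\langle wg_n,\varphi_\nu\rangle\,dt=-\big\langle w(\dot u(0)-i\nu u(0)),\varphi_\nu\big\rangle\qquad\text{for all }\nu.
\]
The squared $\ell^2$ norm of the right-hand side is four times the initial energy. Inequality \eqref{eq:UO} is a uniform lower bound for the Gram matrix of the functions $\mathrm e^{-i\nu t}\varphi_\nu$ on $(0,T)\times O$. So this moment problem has a solution with the stated bound. Each moment equation passes to the limit by Proposition \ref{prop:conv}.
\end{proof}

\begin{corollary}
Fix $0<\gamma<1$, and let the time step $\Delta t>0$ satisfy $\Delta t\,\lambda_{\max}(\Ln)^{1/2}\leq2\gamma$. For large $n$, every solution of the leapfrog scheme $u^{l+1}-2u^l+u^{l-1}+\Delta t^2\Ln u^l=0$ satisfies
\[
\|v^0\|_w^2+a_n(u^0,u^0)\leq C\,\Delta t\sum_{0\leq l\Delta t\leq T}\|v^l\|_O^2,\qquad v^l=\frac{u^{l+1}-u^l}{\Delta t},
\]
with $C$ independent of $n$ and $\Delta t$.
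\end{corollary}
\begin{proof}
We have $v^l=\sum c_\nu\mathrm e^{-i\tilde\nu l\Delta t}\varphi_\nu$, where $\tilde\nu=\frac2{\Delta t}\arcsin\frac{\nu\Delta t}2$. Since $\gamma<1$, the left-hand side is equivalent to $|c|^2$. Fix $W$, and define $v_m$ and $c^m$ as before, with $\tilde\nu$ in place of $\nu$. Note that $\Delta t\to0$ as $n\to\infty$.

In each window, $\tilde\nu=\text{const}+\beta\nu+O(W^2\Delta t)$ with $1\leq\beta\leq(1-\gamma^2)^{-1/2}$. Up to a phase and an error $o(|c^m|)$, the sequence $v_m^l$ is therefore a semidiscrete velocity sampled at the times $\beta l\Delta t$. The squared norm of that velocity on $O$ has Lipschitz constant $O(W|c^m|^2)$ in time. Let $I\Subset(0,T)$ with $|I|>T_0$. Theorem \ref{thm:main} gives
\[
\Delta t\sum_{l\Delta t\in I}\|v_m^l\|_O^2\geq(c_1-o(1))|c^m|^2,
\]
uniformly in $m$, with $c_1>0$ independent of $W$.

For large $n$, the function $m\mapsto v_m^l$ is supported in an interval shorter than $2\pi/\Delta t$. By Parseval's identity, \eqref{eq:window} then holds with the integral in $t'$ replaced by its Riemann sum of step $\Delta t$. Integrating in $m$, we obtain
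\[
(c_1-o(1))|c|^2\leq\Delta t\sum_{0\leq l\Delta t\leq T}\|v^l\|_O^2+CW^{-1}|c|^2.
\]
It suffices to take first $W$ and then $n$ large.
\end{proof}

\section{Conclusions}
In the three geometric settings (a)--(c), the loss of observability is not a necessary price for using a local and conservative discretization. Under the GCC, a non-uniform grid and a correction of the spectral symbol with fixed stencil restore the inequality for all discrete solutions, in every time $T>T_0$. An increasing order of approximation, which \cite{B} proposes for reproducing the whole spectrum, is not needed for this application.

The construction relies on compactness, and both the stencil and the distortion of the grid may be very large. Making them effective is the main practical question that remains. We have not treated observation through the normal derivative, nor reflecting boundaries of general topology.

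\appendix
\section{Proofs of the estimates at the reflecting boundary}\label{app}
Here we are in case (c), the grid is $h\Z^d$, and $u$ is the sequence in \eqref{eq:u}.

\begin{proof}[Proof of Lemma \ref{lem:layer}]
Let $\alpha(\xi)$ be a real cutoff, even in $\xi_d$ and equal to $1$ near $\supp\mu$. Then $\tilde u=\Op(\alpha^2)u$ is odd, and $\tilde u-u\to0$ in $L^2(I;\ell^2)$. Let $\Theta=(T_{\mathbf e_d}-T_{-\mathbf e_d})/(2is)$, which has symbol $\vartheta_s$.

Take a real $g_1\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and a primitive $g$ of $g_1^2$. Both are evaluated at $y_d/\ell$, where $\eps\leq\ell\leq\ell_0$ and $\ell_0$ is small. The operator $M=g\Op(\vartheta_s\alpha^2)$ satisfies $M=O(1)$ and $[w,M]=O(\eps)$, uniformly in $\ell$. Integrating \eqref{eq:J} gives $\int_I\langle[P,M]u,u\rangle\,dt=O(\eps)$. By the first assertion of Lemma \ref{lem:comm},
\begin{equation}\label{eq:A1}
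\int_I\big\langle[P,g]\Op(\vartheta_s\alpha^2)u,u\big\rangle\,dt=O(\eps).
\end{equation}

For $Z=s^{-1}\sum z_jT_j$ we have $[Z,g]=\frac\eps\ell\sum z_jg_{(j)}T_j$, where $g_{(j)}=j_dg_1^2+O(h/\ell)$ has Lipschitz constant $O(1/\ell)$. Such functions commute with the operators $Z$ and $\Op(a)$ up to $O(\eps/\ell)$. It follows that
\[
i[P,g]\Op(\vartheta_s\alpha^2)=\frac\eps\ell\Big(g_1^2\Op\big(w\,\partial_{\xi_d}\omega_s\,\vartheta_s\alpha^2\big)+O(\eps/\ell)\Big).
\]
By \eqref{eq:E}, near $\Gamma\cap\supp\chi$ we can write $w\,\partial_{\xi_d}\omega_s=e_1^2\vartheta_s$ with $e_1\geq c$. Extend $e_1$ to all $y$, keeping this bound. From \eqref{eq:A1} and \eqref{eq:calc} we get $\int_I\|g_1\Op(e_1\vartheta_s\alpha)u\|^2dt\leq C(\ell+\eps/\ell)$. Applying $\Op(\alpha/e_1)$ yields
\begin{equation}\label{eq:A2}
\int_I\|g_1\Theta\tilde u\|^2\,dt\leq C(\ell+\eps/\ell).
\end{equation}

For fixed $\ell$, this gives $\int_{|y_d|\leq\ell}\vartheta_{s_0}^2\,d\mu\leq C\ell$, which proves the second assertion. For the first, denote by $\tilde u_l$ the restriction of $\tilde u$ to the layer $y_d=lh$. Then
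\[
\tilde u_0=0,\qquad\tilde u_1=is(\Theta\tilde u)_0,\qquad\tilde u_{l+1}-\tilde u_{l-1}=2is(\Theta\tilde u)_l.
\]
The region $\{|y_d|\leq R\eps\}$ consists of the layers $|l|\leq R/s$. So the norm of $\tilde u$ on it is at most $CR$ times the norm of $\Theta\tilde u$ on it. Use \eqref{eq:A2} with $\ell=L\eps$, $L\geq R$, and let first $n\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diff}]
This is a discrete version of the sign argument used for the continuous Dirichlet problem, see \cite{BG}. Let $(y_0,\xi_0)\in\mathcal D_{\sqrt p}$, with $y_0\in Y$ and $p(y_0,\xi_0)=1$. Put $P_\lambda=\eps^2K-\lambda w$.

\emph{Step 1: reduction to a three-point equation.} Let $f_s(\xi_d)=s^{-2}(2-2\cos s\xi_d)$. Near $\Gamma$, the symbol $\omega$ is an even trigonometric polynomial in $\theta_d$. So $\omega_s=\Pi_s(|y_d|,y',\xi',f_s(\xi_d))$, where $\Pi_s$ is a polynomial in its last argument $z$. The functions $\Pi_s$ converge locally in $C^\infty$, and $\partial_z\Pi_s\geq c$ near our point by \eqref{eq:E}.

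For $\lambda$ close to $1$, solve $\Pi_s=\lambda$ for $z$ by the implicit function theorem. On a fixed neighbourhood of $(y_0,\xi_0)$ we obtain
\begin{equation}\label{eq:factor}
w(\omega_s-\lambda)=e_0\cdot\big(f_s(\xi_d)+\varrho(|y_d|,y',\xi')\big),\qquad e_0\geq c,\quad\partial^+\varrho\leq-c.
\end{equation}
The last inequality holds because $\partial^+\varrho=\partial^+\Pi_s/\partial_z\Pi_s$. The functions $e_0$ and $\varrho$ are smooth in $(|y_d|,y',\xi)$, uniformly in $n$ and $\lambda$.

Choose cutoffs $a_0(y)$, even in $y_d$, and $g(\xi')$, which equal $1$ near $y_0$ and $\xi_0'$ and have small supports. Put $g_\delta(\xi)=g(\xi')g_0(\xi_d/\delta)$, where $g_0$ is even, equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $U$ be an odd grid function supported in $\supp a_0$, and let $V=\Op(g_\delta)U$. In what follows, $C$ is independent of $\delta$, and $o(\cdot)$ refers to $n\to\infty$ with $\delta$ fixed.

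Take fixed cutoffs $\chi_1(y),\chi_2(\xi'),\chi_3(\xi_d)$, supported where \eqref{eq:factor} holds and equal to $1$ near $\supp a_0$, $\supp g$ and $0$, respectively. For small $\delta$ we have $\Op(\chi_2\chi_3)V=V$. The norms of $V$ and $\Op(f_s)V$ on $\{\chi_1\neq1\}$ are $o(\eps)\|U\|$, by the decay of the convolution kernels. Apply $\Op(\chi_1\chi_2\chi_3/e_0)$ to $P_\lambda V$ and use \eqref{eq:calc}. On the layers $y_d=lh$ we find
\begin{equation}\label{eq:three}
s^{-2}(2V_l-V_{l+1}-V_{l-1})+R_lV_l=\Phi_l,\qquad
\|\Phi\|\leq C\|P_\lambda V\|+C\eps\|V\|+o(\eps)\|U\|.
\end{equation}
Here $R_l$ is the self-adjoint part of the tangential operator $\Op(\chi_1\chi_2\varrho)$ on the $l$-th layer.

\emph{Step 2: a Rellich identity.} Pair \eqref{eq:three} with $V_{l+1}-V_{l-1}$, take real parts and sum over $l\geq1$. Since $V_0=0$,
\[
s^{-2}\|V_1\|^2+\operatorname{Re}\sum_{l\geq1}\langle(R_l-R_{l+1})V_l,V_{l+1}\rangle
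=\operatorname{Re}\sum_{l\geq1}\langle\Phi_l,V_{l+1}-V_{l-1}\rangle.
\]
The Fourier transform of $V$ is supported in $|\theta_d|\leq2s\delta$, so $\|T_{\pm\mathbf e_d}V-V\|\leq2s\delta\|V\|$. Hence the right-hand side is at most $4s\delta\|\Phi\|\|V\|$.

On the left, $R_l-R_{l+1}=-h\Op(\partial^+(\chi_1\chi_2\varrho))+O(h\eps)$. The symbol $-\partial^+(\chi_1\chi_2\varrho)$ is at least $c$ near $\supp a_0\times\supp g$. Taking its square root there and using \eqref{eq:calc}, we see that the sum is at least $h(c/2-C\delta)\|V\|^2-o(h)\|U\|^2$. The boundary term is nonnegative. Since $s/h=1/\eps$, we conclude that for small $\delta$
\begin{equation}\label{eq:sub}
\|V\|\leq C\delta\eps^{-1}\|P_\lambda V\|+o(1)\|U\|,
\end{equation}
uniformly for $\lambda$ close to $1$.

\emph{Step 3: passage to the limit.} Let $\varphi\in C_c^\infty(I)$ be real. Let $U(\nu)$ be the Fourier transform in time of $\varphi a_0u$, and put $\lambda=\eps^2\nu^2$. By \eqref{eq:u} and the bounds on $Zu$ and $\eps\dot u$, we have $P_\lambda U=O(\eps)$ in $L^2(d\nu)$. By \eqref{eq:packet}, all but $o(1)$ of the mass of $U$ lies in a set $\{|\lambda-1|\leq\gamma_n\}$, for some $\gamma_n\to0$. On that set
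\[
P_\lambda V=\Op(g_\delta)P_\lambda U+[P,\Op(g_\delta)]U+o(\eps)\|U\|.
\]
Since $\varphi a_0u$ is diffuse, Lemma \ref{lem:comm} gives
\[
\limsup_{n\to\infty}\ \eps^{-2}\int_I\|[P,\Op(g_\delta)]\varphi a_0u\|^2dt\leq C\int|\nabla g_\delta|^2d\mu
\leq C+C\delta^{-2}\mu\{\delta\leq|\xi_d|\leq2\delta\}.
\]
Square \eqref{eq:sub}, integrate in $\nu$ and use Plancherel's theorem. In the limit,
\[
\int\varphi^2a_0^2g_\delta^2\,d\mu\leq C\delta^2+C\mu\{\delta\leq|\xi_d|\leq2\delta\}.
\]
The right-hand side tends to zero with $\delta$, because $\mu$ is finite. Hence $\mu$ gives no mass to $\{\xi_d=0\}$ near $(y_0,\xi_0)$. Countably many such neighbourhoods cover the part of $\mathcal D_{\sqrt p}$ in $\{y\in Y,\ p=1\}$, and the lemma follows.
\end{proof}

\end{document}
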